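# Rough covariates and the cube-root rate in the functional Cox model for interval-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

The cube-root rate for the functional Cox model with interval-censored data was obtained for time-dependent covariates of uniformly bounded variation. We determine how far this assumption can be relaxed and what happens beyond it. We assume bounded covariates, separated examinations that include the end of study with positive probability, a coefficient function in a known ball, and a continuous baseline hazard bounded away from zero and infinity. Roughness of the covariate paths is measured by an index $q\ge2$ that generalizes $q$-variation. The penalized maximum likelihood estimator has prediction error $O_p(n^{-(q+2)/(4q+4)})$, and for every $q$ we give covariate processes for which this rate is minimax optimal. Thus the cube-root rate extends to bounded $2$-variation and no further. Roughness can have the opposite effect on the cumulative baseline hazard. We prove a lower bound of order $n^{-q/(2q+2)}$ for its estimation, and attain it, without knowledge of $q$, for a class of binary covariates whose effect is bounded away from zero. For a thresholded Ornstein–Uhlenbeck process, the two optimal rates are $n^{-3/10}$ and $n^{-2/5}$. For a Brownian motion started at the threshold, with a nonzero effect, the penalized maximum likelihood estimator is inconsistent.

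## 1 Introduction

In many longitudinal studies, disease status is ascertained at a few visits, so that the time of onset is interval-censored. The covariates may be recorded in much finer detail. A baseline scan provides a functional covariate, and continuous monitoring provides a time-dependent one. The latter can be very irregular. For example, the indicator that a diffusing biomarker exceeds a threshold switches infinitely often near each crossing. It is therefore of interest to know how such irregularity affects what can be learned from the visits.

The rate $n^{-1/3}$ is characteristic of interval censoring (Groeneboom and Wellner, 1992). Huang (1996) derived it for the Cox model with current status data, and Zeng et al. (2016) treated general examination schemes and time-dependent covariates of uniformly bounded variation. Known improvements rely on a smoother distribution (Groeneboom et al., 2010), on arbitrarily close examinations (Birgé, 1999), or on some exactly observed event times (Kim, 2003). For functional covariates, Qu et al. (2016) found minimax rates under right censoring. Xu and Sang (2026) introduced a penalized estimator for the interval-censored functional Cox model. Their Theorem 3 bounds its prediction error by $O_p(n^{-1/3})$, and they attribute this rate to the cumulative baseline hazard.

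Xu and Sang (2026) treat their two kinds of curves very differently. The functional covariate need only be bounded in $L_2$, whereas the time-dependent covariate must have uniformly bounded variation. We know of no rates for the interval-censored Cox model without the latter assumption. Two difficulties arise when it is dropped. First, the subject-specific cumulative hazard can no longer be controlled by integrating by parts against a monotone function. Second, the prediction error and the error in the cumulative baseline hazard need no longer be of the same order, so each requires its own analysis.

In this article, we attach a roughness index $q\ge2$ to the time-dependent covariate and show that the single rate $n^{-1/3}$ splits into
$$
\delta_n=n^{-(q+2)/(4q+4)}\qquad\text{and}\qquad\rho_n=n^{-q/(2q+2)}.
$$
Under boundedness conditions and separated examinations, and with the coefficient function confined to a ball, the penalized estimator predicts at the rate $\delta_n$. For explicit covariate processes, no estimator has a better minimax rate. The minimax error for the cumulative baseline hazard is at least of order $\rho_n$ for every design of index $q$. A corrected estimator attains $\rho_n$ when the covariate is binary, has an effect bounded away from zero, and satisfies spectral and overlap conditions. For $q>2$, this is faster than $n^{-1/3}$, although the baseline hazard is only continuous and bounded above and below. Finally, we show by example that boundedness of the covariate alone does not ensure consistency of the penalized estimator.

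The opposite effects of roughness on prediction and estimation have a counterpart in functional linear regression (Cai and Hall, 2006; Yuan and Cai, 2010). Here the rough curve acts on the baseline hazard, which is unpenalized and enters the likelihood nonlinearly. Our upper bound for prediction uses the entropy of convex hulls (Ball and Pajor, 1990). Our corrected estimator adapts the balancing weights of Javanmard and Montanari (2014) and Hirshberg and Wager (2021) to a target that is not estimable at the parametric rate.

Section 2 describes the data and the model, and Section 3 defines the two estimators. Section 4 presents the conditions, examples and main results. Section 5 discusses what remains open. The proofs are given in the Supplementary Material that follows it.

## 2 Data, Model and Likelihood

We follow the setting of Xu and Sang (2026). Let $T$ be the event time, $X(t)$ a $p$-vector of external covariates observed on $[0,\tau]$, and $Z(s)$ a functional covariate on a compact Euclidean set $\mathcal S$. Write $\eta_Z(\beta)=\int_{\mathcal S}\beta(s)Z(s)\,ds$. Given the covariates, the cumulative hazard of $T$ under $\theta=(\alpha,\beta,\Lambda)$ is
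$$
A_\theta(u)=e^{\eta_Z(\beta)}\int_0^u e^{\alpha^\top X(t)}\,d\Lambda(t).
$$

The examination times $U=(U_1,\dots,U_M)$ satisfy $0<U_1<\dots<U_M\le\tau$ and are independent of $T$ given $(X,Z)$. Put $U_0=0$, $U_{M+1}=\infty$ and $\Delta_k=1(U_k<T\le U_{k+1})$. We observe $n$ independent copies of $(U,\Delta,X,Z)$. The law of $(U,X,Z)$ is called the design, and it does not depend on $\theta$. With $A_\theta(\infty)=\infty$, one subject contributes the loglikelihood
$$
l(\theta)=\sum_{k=0}^M\Delta_k\log\pi_k(\theta),\qquad \pi_k(\theta)=e^{-A_\theta(U_k)}-e^{-A_\theta(U_{k+1})}.
$$

Let $\mathcal A\subset\mathbb R^p$ be compact, and let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal S$ with kernel $K$. Let $\mathcal F$ be the set of finite, nondecreasing, right-continuous functions on $[0,\tau]$ that vanish at zero. For a known $B\ge2$, define
$$
\Theta=\mathcal A\times\{\beta:\|\beta\|_{\mathcal H}\le B\}\times\mathcal F,
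$$
$$
\Theta_0=\{\theta\in\Theta:\Lambda\text{ has a continuous derivative }\lambda\text{ with }B^{-1}\le\lambda\le B\}.
$$
The true value $\theta_0=(\alpha_0,\beta_0,\Lambda_0)$ belongs to $\Theta_0$. Prediction error is measured by the $L_2$-distance in Theorem 3 of Xu and Sang (2026),
$$
\mathcal D(\theta,\theta')=\Big[E\sum_{k=1}^M\{A_\theta(U_k)-A_{\theta'}(U_k)\}^2\Big]^{1/2},
$$
where the expectation is over the design of a new subject. We write $\mathbb P$ and $\mathbb P_n$ for the true and empirical measures.

## 3 Estimation Procedure

### 3.1 Penalized Estimator

Let $J$ be a penalty with $0\le J(\beta)\le\|\beta\|_{\mathcal H}^2$, and let $\gamma_n\ge0$. The penalized estimator $\widehat\theta$ is any measurable element of $\Theta$ at which
$$
\mathbb P_nl(\theta)-\gamma_nJ(\beta)\tag{1}
$$
is within $n^{-1}$ of its supremum over $\Theta$.

This is the estimator defined in Section 3.1 of Xu and Sang (2026), except that $\beta$ is confined to a ball. Their EM algorithm further restricts the jumps of $\Lambda$ to the observed interval endpoints. With time-dependent covariates, that restriction can change the maximizer, and we do not impose it.

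### 3.2 Corrected Estimator

Suppose that $p=1$, $X(t)\in\{0,1\}$ and $|\alpha_0|\ge B^{-1}$. For $\theta\in\Theta_0$, put $\mu_\theta=(e^\alpha-1)\lambda$. Then
$$
A_\theta(\tau)=e^{\eta_Z(\beta)}y_\theta,\qquad y_\theta=\Lambda(\tau)+\int_0^\tau X(t)\mu_\theta(t)\,dt.
$$
The event status at $\tau$ therefore carries information on the whole baseline hazard, because different subjects are exposed at different times. To extract it, we estimate functionals of the form
$$
\Psi(\theta)=\nu\Lambda(\tau)+\int_0^\tau\psi(t)\mu_\theta(t)\,dt
$$
for a given number $\nu$ and bounded function $\psi$.

From the first $\lfloor n/2\rfloor$ subjects, compute a pilot estimator $\bar\theta=(\bar\alpha,\bar\beta,\bar\Lambda)$ as in (1), with $\gamma_n=0$ and with $\Theta_0$ in place of $\Theta$. Let $\mathbb P'$ be the empirical measure of the remaining subjects. For those among them with $U_M=\tau$, form the residual
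$$
r=e^{-\eta_Z(\bar\beta)}\big\{1-\Delta_Me^{A_{\bar\theta}(\tau)}\big\}.
$$
Among weights $g=(g_i)$ that vanish for subjects with $U_M\ne\tau$, let $\widehat g$ minimize
$$
\begin{aligned}
\mathcal C(g)={}&(\mathbb P'g-\nu)^2+\Big[\int_0^\tau|\mathbb P'\{gX(t)\}-\psi(t)|\,dt\Big]^2+\|\mathbb P'(gy_{\bar\theta}Z)\|_{L_2(\mathcal S)}^2\\
&+n^{-1}\mathbb P'g^2+n^{-1}\max_i|g_i|.
\end{aligned}\tag{2}
$$
The corrected estimator of $\Psi(\theta_0)$ is $\widetilde\Psi=\Psi(\bar\theta)+\mathbb P'(\widehat gr)$.

The first three terms of (2) control the first-order bias, the fourth controls the variance, and the fifth controls the nonlinearity of the model. The criterion is strictly convex and coercive, so it has a unique minimizer. It involves neither a bandwidth nor the index $q$.

Let $\widetilde L$ be the estimator for $(\nu,\psi)=(1,0)$, whose target is $\Lambda_0(\tau)$. Let $\widetilde\Gamma(t)$ be the estimator for $(\nu,\psi)=(0,1_{[0,t]})$, whose target is $(e^{\alpha_0}-1)\Lambda_0(t)$. We take $\widetilde\alpha$ to be the smallest minimizer of
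$$
\big|e^\alpha-1-\widetilde\Gamma(\tau)/\max(\widetilde L,\tau/B)\big|
$$
over $\{\alpha\in\mathcal A:|\alpha|\ge B^{-1}\}$, and set $\widetilde\Lambda(t)=\widetilde\Gamma(t)/(e^{\widetilde\alpha}-1)$.

## 4 Theoretical Results

### 4.1 Regularity Conditions

For a process $Y$ and an interval $I$, write $\operatorname{osc}(Y,I)=\sup_{s,t\in I}\|Y(s)-Y(t)\|$. Single points count as intervals. Write $V_q(Y)=\sup\sum_j\|Y(t_j)-Y(t_{j-1})\|^q$, where the supremum is over finite increasing sequences in $[0,\tau]$. The constants $q\ge2$ and $B_0\ge1$ below need not be known.

**Condition 1.** The process $X$ is jointly measurable, $\sup_t\|X(t)\|\le B_0$, and $\|Z\|_{L_2(\mathcal S)}\le B_0$. The kernel $K$ is continuous.

**Condition 2.** We have $M\ge1$, $U_{k+1}-U_k\ge B_0^{-1}$ for $0\le k<M$, and $\mathrm{pr}(U_M=\tau)\ge B_0^{-1}$.

**Condition 3.** For every $\epsilon\in(0,1]$, the interval $[0,\tau]$ has a nonrandom partition into at most $B_0\epsilon^{-q}$ intervals $I$ with $E\{\operatorname{osc}(X,I)^2\}\le\epsilon^2$.

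**Condition 4.** We have $p=1$ and $X(t)\in\{0,1\}$. Given $U_M=\tau$, the law of $(X,Z)$ on $L_2[0,\tau]\times L_2(\mathcal S)$ has a density between $B_0^{-1}$ and $B_0$ with respect to a product law $Q$. Under $Q$, $Z$ has mean zero, and $X$ is the restriction of a measurable stationary binary process on $\mathbb R$ with covariance function $(2\pi)^{-1}\int e^{iu\xi}F(\xi)\,d\xi$. The spectral density $F$ is continuously differentiable, and
$$
F(\xi)\ge B_0^{-1}(1+|\xi|)^{-1-2/q},\qquad |F'(\xi)|\le B_0F(\xi)/(1+|\xi|).
$$

Conditions 1 and 2 are among the assumptions of Xu and Sang (2026). We need neither their eigenvalue decay nor their smooth examination densities. Condition 3 replaces bounded variation. It holds whenever $EV_q(X)<\infty$, by Lemma 1 in Section S.1. It also holds with $q=2$ for a Lipschitz function of Brownian motion, by Doob's inequality.

Condition 4 is used only in Theorems 2(b) and 3. Its spectral bound says that $X$ is as rough as Condition 3 permits. The density bound allows dependence among $X$, $Z$ and the examinations, and the centring of $Z$ fixes the reference level of the baseline hazard.

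In the following examples, $X$ is independent of $(U,Z)$, and $(U,Z)$ has any law compatible with Conditions 1 and 2 for which $E(Z\mid U_M=\tau)=0$. The first two examples have covariance function $E(e^{-R|u|})/4$ for a random variable $R\ge1$. In that case $F(\xi)=E\{R/(R^2+\xi^2)\}/2$, so that, with $x=1+|\xi|$,
$$
|F'(\xi)|\le\frac{2|\xi|}{1+\xi^2}F(\xi),\qquad F(\xi)\ge\frac{\mathrm{pr}(x\le R\le3x)}{20x}.\tag{3}
$$

**Example 1 (thresholded biomarker).** Let $X(t)=1\{W(t)>0\}$, where $W$ is the centred stationary Ornstein–Uhlenbeck process with correlation $e^{-|u|}$. The probability that $W$ has a zero in $I$ is $(2/\pi)\arccos(e^{-|I|})=O(|I|^{1/2})$. Hence Condition 3 holds with $q=4$. The covariance of $X$ is $(2\pi)^{-1}\arcsin(e^{-|u|})$. The power series of the arcsine puts it in the above form, with $\mathrm{pr}(R=2j+1)\asymp(j+1)^{-3/2}$ for $j\ge0$. By (3), Condition 4 holds with $q=4$.

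**Example 2 (heterogeneous switching).** Let $q>2$ and $\mathrm{pr}(R>x)=x^{-2/q}$ for $x\ge1$. Given $R$, let $X$ be the stationary Markov chain on $\{0,1\}$ that switches at rate $R/2$. Then $E\{\operatorname{osc}(X,I)^2\}\le E\min(1,R|I|)=O(|I|^{2/q})$. Together with (3), this gives Conditions 3 and 4. Every path is a step function, and its total variation has finite moments of all orders below $2/q$. Taking $R=1$ instead gives both conditions with $q=2$.

**Example 3 (Hölder paths).** Let $\alpha_0\ne0$ and $\phi(u)=\sin(2\pi u)1(0\le u\le1)$. With independent random signs $\varepsilon_{\ell j}$, define a scalar $X$ by
$$
e^{\alpha_0X(t)}=1+\frac{1-2^{-1/q}}2\sum_{\ell=0}^\infty2^{-\ell/q}\sum_{j=0}^{2^\ell-1}\varepsilon_{\ell j}\,\phi(2^\ell t/\tau-j).
$$
The right side lies in $[1/2,3/2]$. Its $\ell$th term is $O(2^{-\ell/q})$ and has Lipschitz constant $O(2^{\ell-\ell/q})$. Hence the paths of $X$ are uniformly Hölder continuous of order $1/q$. In particular, $V_q(X)$ is uniformly bounded and Condition 3 holds.

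### 4.2 Asymptotic Properties

Theorems 1 and 2 give the rate of the penalized estimator and the lower bounds, respectively.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that $\gamma_n=O(\delta_n^2)$. Then $\mathcal D(\widehat\theta,\theta_0)=O_p(\delta_n)$ uniformly over $\theta_0\in\Theta_0$. The same is true if (1) is maximized over $\Theta_0$.*

Since $\delta_n^2\ge n^{-2/3}$, the choice $\gamma_n=O(n^{-2/3})$ of Xu and Sang (2026) serves for every $q$.

**Theorem 2.** *Suppose that Conditions 1–3 hold. Fix $\alpha_0\in\mathcal A$ and $\beta_0=0$. There is a constant $c>0$ such that the following hold for all $n$, where the suprema are over $\Lambda_0$ with $\theta_0\in\Theta_0$ and the infima are over all estimators.*

*(a) For the cumulative baseline hazard,*
$$
\inf_{\Lambda^*}\sup_{\Lambda_0}\mathrm{pr}\Big\{\int_0^\tau|\Lambda^*(t)-\Lambda_0(t)|\,dt\ge c\rho_n\Big\}\ge\frac17.
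$$

*(b) If $\alpha_0\ne0$, and either Condition 4 holds or the design is that of Example 3, then*
$$
\inf_{\theta^*}\sup_{\Lambda_0}\mathrm{pr}\{\mathcal D(\theta^*,\theta_0)\ge c\delta_n\}\ge\frac17.
$$

The design in Theorem 2 is fixed, and it may be known to the statistician, as may $\alpha_0$ and $\beta_0$. The two theorems locate the limit of the cube-root rate.

**Corollary 1.** *Suppose that Conditions 1 and 2 hold.*

*(a) Let $EV_2(X)<\infty$, as is the case when the total variation of $X$ has finite mean. If $\gamma_n=O(n^{-2/3})$, then $\mathcal D(\widehat\theta,\theta_0)=O_p(n^{-1/3})$ uniformly over $\Theta_0$. No estimator of $\Lambda_0$ has $L_1$-error $o_p(n^{-1/3})$ uniformly over $\Theta_0$.*

*(b) Let $p=1$ and let $\mathcal A$ contain a nonzero point. For each $q>2$, there is a design with $V_q(X)$ uniformly bounded under which no estimator has prediction error $O_p(n^{-1/3})$ uniformly over $\Theta_0$. For each $s\in(0,1)$, the same conclusion holds under a design in which the total variation of $X$ has a finite $s$th moment.*

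Part (a) is the case $q=2$, and part (b) follows from Examples 3 and 2. By part (a), no design allowed by Xu and Sang (2026) permits a better minimax rate for $\Lambda_0$. The next theorem shows that rougher designs can.

**Theorem 3.** *Suppose that Conditions 1–4 hold. Uniformly over $\theta_0\in\Theta_0$ with $|\alpha_0|\ge B^{-1}$,*
$$
\int_0^\tau|\widetilde\Lambda(t)-\Lambda_0(t)|\,dt=O_p(\rho_n),\qquad\widetilde\alpha-\alpha_0=O_p(n^{-1/2}),
$$
*and $\widetilde\Lambda(t)-\Lambda_0(t)=O_p(\rho_n)$ for each $t\in[0,\tau]$, with constants that do not depend on $t$.*

Under the assumptions of Theorem 3, both minimax rates are therefore known exactly, with no logarithmic gap.

| Covariate | Prediction error | $L_1$-error for $\Lambda_0$ |
|---|---|---|
| Switching at a fixed rate ($q=2$) | $n^{-1/3}$ | $n^{-1/3}$ |
| Thresholded biomarker ($q=4$) | $n^{-3/10}$ | $n^{-2/5}$ |
| Heterogeneous switching ($q>2$) | $n^{-(q+2)/(4q+4)}$ | $n^{-q/(2q+2)}$ |

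The rates satisfy $n\rho_n\delta_n^2=1$, and their exponents approach $1/4$ and $1/2$ as $q$ grows. Theorem 3 applies even if every subject is examined only once, at $\tau$. Some restriction on $\alpha_0$ is necessary. When $\alpha_0=0$, the covariate drops out of the proof of Theorem 2(a), which then gives the lower bound $n^{-1/3}$.

Finally, the time-dependent covariate cannot be left merely bounded, as the functional covariate is. Write
$$
d(\theta,\theta_0)=\|\alpha-\alpha_0\|+\sup_s|\beta(s)-\beta_0(s)|+\sup_t|\Lambda(t)-\Lambda_0(t)|
$$
for the distance in the consistency theorem of Xu and Sang (2026).

**Theorem 4.** *Suppose that Conditions 1 and 2 hold with $X(t)=1\{W(t)>0\}$, where $W$ is a standard Brownian motion started at zero. If $\theta_0\in\Theta_0$, $\alpha_0\ne0$ and $\gamma_n\to0$, then there is a constant $c>0$ such that $\liminf_nd(\widehat\theta,\theta_0)\ge c$ almost surely. This remains true if $\beta$ ranges over all of $\mathcal H$ in (1).*

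The cause is overfitting. Near time zero, the covariates of the $n$ subjects take every possible binary pattern, and $\Lambda$ can place a jump where the pattern matches the outcomes.

## 5 Discussion

In the setting studied here, bounded variation is stronger than the cube-root rate requires, but it cannot be weakened beyond $2$-variation on the scale of $q$-variation. Past that point, prediction can be strictly harder while estimation of the cumulative baseline hazard is strictly easier.

Several questions remain. We have not determined whether the uncorrected $\widehat\Lambda$ attains $\rho_n$, nor whether $\widetilde\alpha$ is efficient. Theorem 3 covers one binary time-dependent covariate, and a general covariate would require a substitute for the linear representation in Section 3.2. Like Xu and Sang (2026), we also assume that the covariate paths are fully observed. It would be useful to know how finely a rough path must be sampled to retain these rates.

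## Supplementary Material

### S.1 Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $n$. In Sections S.2 and S.4, they do not depend on $\theta_0$. The probability space is complete, so the suprema below, taken of jointly measurable functions over Borel subsets of Polish spaces, are measurable.

Write $\mathcal N(\epsilon,\mathcal T)$ for the covering number of a set $\mathcal T$ in a Hilbert space. We use three known entropy bounds.

* **(F1)** If a class $\mathcal T$ of functions on a probability space is bounded by $C$ and satisfies $\mathcal N(\epsilon,\mathcal T)\le C\epsilon^{-q}$ in $L_2$ for $\epsilon\le1$, then $\log\mathcal N(\epsilon,\operatorname{conv}\mathcal T)\le C'\epsilon^{-2q/(q+2)}$. Here $C'$ depends only on $C$ and $q$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).
* **(F2)** If $\mathcal T$ is finite and its elements have norm at most $x$, then $\log\mathcal N(\epsilon,\operatorname{conv}\mathcal T)\le2(x/\epsilon)^2\log|\mathcal T|$. This is Maurey's bound, obtained by averaging $\lceil x^2/\epsilon^2\rceil$ random elements of $\mathcal T$.
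* **(F3)** If $\mathcal T$ is the image of the unit ball under an operator with Hilbert–Schmidt norm $x$, then $\log\mathcal N(\epsilon,\mathcal T)\le C(x/\epsilon)^2$. This is Sudakov's inequality (Ledoux and Talagrand, 1991, Chapter 3), since the Gaussian width of $\mathcal T$ is at most $x$.

Under Conditions 1 and 2, we have $M\le\bar M=\lfloor B_0\tau\rfloor$, $|\eta_Z(\beta)|\le C$ on $\Theta$, and
$$
\pi_k(\theta)\ge c\qquad(\theta\in\Theta_0;\ k=0,\dots,M).\tag{S1}
$$
Let $f_{\alpha,t}\in\mathbb R^{\bar M}$ have $k$th coordinate $1(k\le M,\ t\le U_k)e^{\alpha^\top X(t)}$, and put $a_\theta=\int f_{\alpha,t}\,d\Lambda(t)$. For $k\le M$, the $k$th coordinate of $e^{\eta_Z(\beta)}a_\theta$ is $A_\theta(U_k)$. Let $N(t)=\sum_{k=1}^M1(U_k<t)$ and $\omega_I=\operatorname{osc}(X,I)+\operatorname{osc}(N,I)$. Then $\omega_I\le C$ and
$$
\|f_{\alpha,s}-f_{\alpha,t}\|\le C\omega_I\qquad(s,t\in I;\ \alpha\in\mathcal A).\tag{S2}
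$$

**Lemma 1.** *Let $\epsilon\in(0,1]$.*

*(a) If $EV_q(Y)<\infty$, then $[0,\tau]$ splits into at most $1+\epsilon^{-q}EV_q(Y)$ intervals with $E\{\operatorname{osc}(Y,I)^2\}\le\epsilon^2$.*

*(b) Under Conditions 1–3, there is a partition $\Pi(\epsilon)$ into at most $C_1\epsilon^{-q}$ intervals with $E\omega_I^2\le4\epsilon^2$, where $C_1\ge1$ is a constant.*

*Proof.* Let $v(t)$ be $V_q(Y)$ computed on $[0,t]$. It is nondecreasing, and $\|Y(t)-Y(s)\|^q\le v(t)-v(s)$ for $s<t$. The sets $I=\{t:j\epsilon^q\le Ev(t)<(j+1)\epsilon^q\}$ are intervals. By monotone convergence,
$$
E\{\operatorname{osc}(Y,I)^q\}\le\sup_IEv-\inf_IEv\le\epsilon^q.
$$
Jensen's inequality gives (a).

For (b), apply (a) to $N$, which has $V_q(N)\le\bar M^q$. Take the common refinement with the partition in Condition 3. Its size is at most the sum of the two sizes. ∎

### S.2 Proof of Theorem 1

*Step 1: reduction to a bounded class.* Whether the maximization is over $\Theta$ or $\Theta_0$,
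$$
\mathbb P_nl(\widehat\theta)\ge\mathbb P_nl(\theta_0)-C\delta_n^2\ge-C.\tag{S3}
$$
We always have $l\le0$. On the event $\{U_M=\tau,\Delta_M=1\}$, we have $l(\theta)\le-c\Lambda(\tau)$. This event has probability at least $c$, by (S1) and Condition 2. Hoeffding's inequality and (S3) give a constant $B_1\ge B\tau$ such that $\widehat\theta$ lies in
$$
\Theta_1=\{\theta\in\Theta:\Lambda(\tau)\le B_1\}
$$
with probability tending to one, uniformly in $\theta_0$.

Following Birgé and Massart (1993), define
$$
m_\theta=\sum_{k=0}^M\Delta_k\log\frac{\pi_k(\theta)+\pi_k(\theta_0)}{2\pi_k(\theta_0)}.
$$
Concavity of the logarithm and (S3) give $\mathbb P_nm_{\widehat\theta}\ge-C\delta_n^2$. By (S1), the functions $m_\theta$ are uniformly bounded, and on $\Theta_1$,
$$
|m_\theta-m_{\theta'}|\le C\{|\eta_Z(\beta-\beta')|+\|a_\theta-a_{\theta'}\|\},\qquad\mathbb Pm_\theta^2\le C\mathcal D(\theta,\theta_0)^2.\tag{S4}
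$$
The inequality $\log x\le2(x^{1/2}-1)$ yields
$$
\mathbb Pm_\theta\le-\frac1{16}E\sum_{k=0}^M\{\pi_k(\theta)-\pi_k(\theta_0)\}^2\le-c\,\mathcal D(\theta,\theta_0)^2\qquad(\theta\in\Theta_1).\tag{S5}
$$
The last step uses $e^{-A_\theta(U_k)}=\sum_{j\ge k}\pi_j(\theta)$ and the boundedness of $A_\theta(U_k)$ on $\Theta_1$.

*Step 2: discretization.* Let $j_0$ be the smallest integer with $4^{-j_0}\le n^{-1}\log n$, and put $\epsilon_*=2^{-j_0}$. For a variable $0\le Y\le C$, Bernstein's inequality gives $\mathrm{pr}(\mathbb P_nY>2\mathbb PY+C'x/n)\le e^{-x}$. A union bound over $O(n^q)$ intervals gives an event $\mathcal E$ of probability at least $1-n^{-1}$ on which
$$
\mathbb P_n\omega_I^2\le C4^{-j}\quad\{I\in\Pi(2^{-j}),\ 0\le j\le j_0\},\qquad\mathbb P_n\omega_I\le C\epsilon_*^2\quad\{I\in\Pi(1/n)\}.\tag{S6}
$$
Choose a point $t_I$ in each interval, and let $\Lambda(I)$ be the mass that $d\Lambda$ gives to $I$. Define $m_\theta^\circ$ in the same way as $m_\theta$, but with $a_\theta$ replaced in $\pi_k(\theta)$ by
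$$
a_\theta^\circ=\sum_{I\in\Pi(1/n)}\Lambda(I)f_{\alpha,t_I}.
$$
The resulting cell probabilities are nonnegative, so the Lipschitz bound in (S4) still applies. By (S2) and (S6),
$$
\sup_{\theta\in\Theta_1}\mathbb P_n|m_\theta-m_\theta^\circ|\le C\epsilon_*^2\qquad\text{on }\mathcal E.\tag{S7}
$$

*Step 3: entropy.* We claim that on $\mathcal E$, in $L_2(\mathbb P_n)$,
$$
\log\mathcal N(\epsilon,\{m_\theta^\circ:\theta\in\Theta_1\})\le C\{\epsilon^{-2q/(q+2)}+\epsilon_*^2\epsilon^{-2}\log n\}\qquad(0<\epsilon\le1).\tag{S8}
$$
We regard vector-valued functions as functions of the pair $(i,k)$ under the uniform law.

Fix $\alpha$, and let $\mathcal T_0$ consist of zero and the functions $f_{\alpha,t_I}$ with $I\in\Pi(\epsilon_*)$. For $j\le j_0$, (S2) and (S6) cover $\mathcal T_0$ by $C2^{jq}$ balls of radius $C2^{-j}$. Since also $|\mathcal T_0|\le C\epsilon_*^{-q}$, we have $\mathcal N(\epsilon,\mathcal T_0)\le C\epsilon^{-q}$ for all $\epsilon\le1$.

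Let $\mathcal T_1$ consist of zero and the differences $f_{\alpha,t_I}-f_{\alpha,t_{I'}}$, where $I\in\Pi(1/n)$ and $I'$ is the member of $\Pi(\epsilon_*)$ that contains $t_I$. This set has $O(n^q)$ elements, each of norm at most $C\epsilon_*$. Moreover,
$$
a_\theta^\circ\in B_1(\operatorname{conv}\mathcal T_0+\operatorname{conv}\mathcal T_1).
$$
By (F1) and (F2), the entropy of these vectors is bounded by the right side of (S8). Allowing $\alpha$ to vary adds $p\log(C/\epsilon)$, because $a_\theta^\circ$ is uniformly Lipschitz in $\alpha$.

It remains to cover the functions $\eta_Z(\beta)$. The inclusion of $\mathcal H$ in $L_2(\mathcal S)$ has squared Hilbert–Schmidt norm $\int K(s,s)\,ds<\infty$. The map $\beta\mapsto\eta_Z(\beta)$ from $L_2(\mathcal S)$ to $L_2(\mathbb P_n)$ has squared Hilbert–Schmidt norm $\mathbb P_n\|Z\|^2\le B_0^2$. By (F3), the ball in $\mathcal H$ is covered by $e^{C/\epsilon}$ balls of radius $\epsilon^{1/2}$ in $L_2(\mathcal S)$. By (F3) again, the image of each is covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L_2(\mathbb P_n)$. Since $2q/(q+2)\ge1$, (S4) now gives (S8).

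*Step 4: the rate.* For $\delta\ge\delta_n$, let $\Theta(\delta)=\{\theta\in\Theta_1:\mathcal D(\theta,\theta_0)\le\delta\}$. With independent random signs $\varepsilon_i$, put
$$
\mathcal R=E\sup_{\Theta(\delta)}|\mathbb P_n(\varepsilon m_\theta)|,\qquad\sigma^2=\sup_{\Theta(\delta)}\mathbb P_n(m_\theta^\circ)^2.
$$
Condition on data in $\mathcal E$, and apply Dudley's entropy bound with the integral truncated below at $1/n$. By (S7) and (S8), the conditional expectation of the supremum in $\mathcal R$ is at most
$$
C\epsilon_*^2+Cn^{-1/2}\int_{1/n}^{\max(\sigma,1/n)}\{\epsilon^{-q/(q+2)}+\epsilon_*\epsilon^{-1}(\log n)^{1/2}\}\,d\epsilon
\le Cn^{-1/2}\sigma^{2/(q+2)}+C\frac{(\log n)^2}n.
$$
The complement of $\mathcal E$ contributes $O(1/n)$ to $\mathcal R$.

Symmetrization, the contraction inequality and (S4) give $E\sup_{\Theta(\delta)}\mathbb P_nm_\theta^2\le C(\delta^2+\mathcal R)$. By (S7), $E(\sigma^21_{\mathcal E})$ obeys the same bound. Note that $n^{-1}(\log n)^2\le C\delta_n^2$ and $\delta_n^2=n^{-1/2}\delta_n^{2/(q+2)}$. Jensen's inequality therefore gives
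$$
\mathcal R\le Cn^{-1/2}(\delta^2+\mathcal R)^{1/(q+2)}.
$$
If $\mathcal R\le\delta^2$, this implies $\mathcal R\le C\delta_n^2(\delta/\delta_n)^{2/(q+2)}$. Otherwise it implies $\mathcal R\le C\delta_n^2$. In both cases, symmetrization gives
$$
E\sup_{\Theta(\delta)}|(\mathbb P_n-\mathbb P)m_\theta|\le C\delta\delta_n.\tag{S9}
$$

Suppose that $\widehat\theta\in\Theta_1$ and $2^j\delta_n<\mathcal D(\widehat\theta,\theta_0)\le2^{j+1}\delta_n$. Then (S5) gives $(\mathbb P_n-\mathbb P)m_{\widehat\theta}\ge(c4^j-C)\delta_n^2$. For $j$ above a fixed constant, (S9) and Markov's inequality bound the probability of this event by $C2^{-j}$. Summing over large $j$ proves the theorem. ∎

### S.3 Proof of Theorem 2

Put $\epsilon=n^{-1/(2q+2)}$, so that $\epsilon^q=\rho_n$ and $n\rho_n^2\epsilon^2=1$. Let $\ell$ be the smallest integer with $2^\ell\ge2C_1\epsilon^{-q}$, and put $b=\tau2^{-\ell}\asymp\rho_n$. Of the $2^\ell$ intervals $I_j=(jb,jb+b)$ in $[0,\tau]$, at least half lie within a member of $\Pi(\epsilon)$. Let $\mathcal J$ index $2^{\ell-1}$ such intervals.

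With $\phi$ as in Example 3 and $0<\kappa\le1/2$, define
$$
\lambda_v(t)=1+\kappa\sum_{j\in\mathcal J}v_j\phi(t/b-j),\qquad v\in\{0,1\}^{\mathcal J}.
$$
The corresponding parameters $\theta_v=(\alpha_0,0,\Lambda_v)$ belong to $\Theta_0$.

Suppose that $v$ and $v'$ differ only at $j$. Since $\phi$ integrates to zero, (S2) gives $\|a_{\theta_v}-a_{\theta_{v'}}\|\le C\kappa b\,\omega_{I_j}$. By (S1), the Kullback–Leibler divergence between the two laws of the sample is at most
$$
nE\sum_{k=0}^M\frac{\{\pi_k(\theta_v)-\pi_k(\theta_{v'})\}^2}{\pi_k(\theta_{v'})}\le Cn\kappa^2b^2\epsilon^2\le C\kappa^2.
$$
By Pinsker's inequality, we may fix $\kappa$ so that their total variation distance is at most $1/2$.

Let $d_H$ be the Hamming distance. Under the uniform prior on $v$, any estimator $v^*$ errs at each coordinate with probability at least $1/4$. This is Assouad's argument (Tsybakov, 2009, Chapter 2). Hence $Ed_H(v^*,v)\ge|\mathcal J|/4$ for some $v$. As $d_H\le|\mathcal J|$, for that $v$,
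$$
\mathrm{pr}\{d_H(v^*,v)\ge|\mathcal J|/8\}\ge1/7.\tag{S10}
$$
Given an estimator and either loss, let $v^*$ index the nearest $\theta_v$. By the triangle inequality, the loss is at least half the distance between $\theta_{v^*}$ and the true $\theta_v$.

For (a), direct calculation gives
$$
\int_0^\tau|\Lambda_v-\Lambda_{v'}|\,dt=\frac{\kappa b^2}{2\pi}\,d_H(v,v').
$$
Since $|\mathcal J|=\tau/(2b)$, the claim follows from (S10).

For (b), put $w=\lambda_v-\lambda_{v'}$, extended by zero outside $[0,\tau]$. Then $\|w\|_2^2=\kappa^2b\,d_H(v,v')/2$ and $\|w'\|_2=(2\pi/b)\|w\|_2$. Keeping only the examinations at $\tau$ gives
$$
\mathcal D(\theta_v,\theta_{v'})^2\ge c\operatorname{var}_Q\Big\{\int e^{\alpha_0X(t)}w(t)\,dt\Big\},
$$
where in Example 3 we let $Q$ be the law of $X$.

Under Condition 4, this variance equals $(e^{\alpha_0}-1)^2(2\pi)^{-1}\int F|\widehat w|^2$, where $\widehat w(\xi)=\int e^{-it\xi}w(t)\,dt$. By Plancherel's identity and Markov's inequality, the range $|\xi|\le4\pi/b$ carries at least three quarters of $\int|\widehat w|^2$. The variance is therefore at least $cb^{1+2/q}\|w\|_2^2$.

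In Example 3, the variance is a sum over the independent signs. The signs at level $\ell$ alone contribute a constant multiple of $2^{-2\ell/q}b^2d_H(v,v')$.

In both cases,
$$
\mathcal D(\theta_v,\theta_{v'})^2\ge cb^{2+2/q}d_H(v,v').
$$
Since $b^{2+2/q}|\mathcal J|\asymp\rho_n^{1+2/q}=\delta_n^2$, (S10) proves (b). ∎

### S.4 Proof of Theorem 3

We first construct a weight whose covariance with $X(s)$ is a smoothed step function. Let $\zeta$ be an infinitely differentiable probability density supported on $[-1,1]$. For $t\in[0,\tau+1]$ and $b\in(0,1]$, let $\psi_{t,b}$ be the convolution of $1_{[-1,t]}$ with $b^{-1}\zeta(\cdot/b)$. Then $0\le\psi_{t,b}\le1$, and $\psi_{t,b}(s)=1(s\le t)$ whenever $s\ge0$ and $|s-t|\ge b$.

**Lemma 2.** *Under Condition 4, there is a function $G_{t,b}$ of the path of $X$ on $[0,\tau]$ such that*
$$
E_QG_{t,b}=0,\qquad E_Q\{G_{t,b}X(s)\}=\psi_{t,b}(s)\quad\text{for almost all }s\in[0,\tau],
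$$
*and $\|G_{t,b}\|_\infty+E_QG_{t,b}^2\le Cb^{-2/q}$, where $C$ does not depend on $t$ or $b$.*

*Proof.* We show that
$$
\frac{\widehat\psi_{t,b}(\xi)}{F(\xi)}=(e^{i\xi}-e^{-it\xi})\frac{\widehat\zeta(b\xi)}{i\xi F(\xi)}
$$
is the Fourier transform of a function $h$ with $\|h\|_1\le Cb^{-2/q}$.

The Cauchy–Schwarz inequality and Plancherel's identity give the Carlson–Beurling inequality $\|f\|_1\le C(\|\widehat f\|_2\|\widehat f{}'\|_2)^{1/2}$. Consequently, if a continuously differentiable $\varphi$ is supported on $|\xi|\le2^{j+1}$ and satisfies $|\varphi|+2^j|\varphi'|\le x$, then its inverse Fourier transform has $L_1$-norm at most $Cx$.

Take a smooth partition of unity $1=\chi_0(\xi)+\sum_{j\ge1}\chi(2^{-j}\xi)$, with $\chi_0$ supported on $|\xi|\le2$ and $\chi$ on $1/2\le|\xi|\le2$. The function $\chi_0\widehat\psi_{t,b}/F$ and its derivative are uniformly bounded, because $\psi_{t,b}$ is bounded and supported on $[-2,\tau+2]$. This piece contributes $O(1)$ to $\|h\|_1$.

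For $j\ge1$, put $\varphi_j(\xi)=\chi(2^{-j}\xi)\widehat\zeta(b\xi)/\{i\xi F(\xi)\}$. Condition 4 and the rapid decay of $\widehat\zeta$ and its derivative give
$$
|\varphi_j|+2^j|\varphi_j'|\le C2^{2j/q}(1+b2^j)^{-2}.
$$
The factors $e^{i\xi}$ and $e^{-it\xi}$ only translate the inverse transform. Since $0<2/q\le1$, summation gives
$$
\|h\|_1\le C+C\sum_{j\ge1}2^{2j/q}(1+b2^j)^{-2}\le Cb^{-2/q}.
$$
The function $h$ is real because $F$ is even.

Let $x_0=E_QX(s)$. For the stationary process on $\mathbb R$, put $G^\circ=\int h(u)\{X(u)-x_0\}\,du$. It has mean zero, and $|G^\circ|\le\|h\|_1$. By Fubini's theorem and Fourier inversion,
$$
E\{G^\circ X(s)\}=(2\pi)^{-1}\int e^{is\xi}F(\xi)\widehat h(\xi)\,d\xi=\psi_{t,b}(s)\qquad(s\in\mathbb R).
$$
It follows that $E(G^\circ)^2=\int h\psi_{t,b}\le\|h\|_1$. Let $G_{t,b}$ be the conditional expectation of $G^\circ$ given the path on $[0,\tau]$. Conditioning preserves the two identities and the two bounds. ∎

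*Step 1: the pilot estimator.* Put
$$
\Xi=1(U_M=\tau)\big\{\eta_Z(\bar\beta-\beta_0)^2+(y_{\bar\theta}-y_{\theta_0})^2\big\}.
$$
On $\Theta_0$, both $y_\theta$ and $A_\theta(\tau)$ are bounded away from zero and infinity. For fixed $\bar\theta$,
$$
\log A_{\bar\theta}(\tau)-\log A_{\theta_0}(\tau)=\eta_Z(\bar\beta-\beta_0)+\log(y_{\bar\theta}/y_{\theta_0}).
$$
Under $Q$, the two terms on the right are independent and the first has mean zero, so they are orthogonal. The density bounds in Condition 4 then give $\mathbb P\Xi\le C\mathcal D(\bar\theta,\theta_0)^2$.

By Theorem 1 and Markov's inequality, $\mathbb P'\Xi=O_p(\delta_n^2)$ uniformly in $\theta_0$. Thus the event $\mathcal E_x=\{\mathbb P'\Xi\le x\delta_n^2\}$ has probability arbitrarily close to one for large $x$ and $n$. This event does not depend on $(\nu,\psi)$.

*Step 2: the error of the correction.* Let $\mathcal G$ be generated by the first half of the sample and by the values of $(U,X,Z)$ in the second half. The weights $\widehat g$ and the event $\mathcal E_x$ are $\mathcal G$-measurable. For a subject in the second half with $U_M=\tau$, Taylor expansion gives
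$$
\begin{aligned}
E(r\mid\mathcal G)&=e^{-\eta_Z(\bar\beta)}\big[1-\exp\{A_{\bar\theta}(\tau)-A_{\theta_0}(\tau)\}\big]\\
&=e^{\eta_Z(\beta_0-\bar\beta)}y_{\theta_0}-y_{\bar\theta}+O(\Xi)\\
&=y_{\theta_0}-y_{\bar\theta}+y_{\bar\theta}\,\eta_Z(\beta_0-\bar\beta)+O(\Xi),
\end{aligned}
$$
with nonrandom constants in the remainders. Therefore
$$
\begin{aligned}
\widetilde\Psi-\Psi(\theta_0)={}&(\mathbb P'\widehat g-\nu)\{\Lambda_0(\tau)-\bar\Lambda(\tau)\}+\int_0^\tau\big[\mathbb P'\{\widehat gX(t)\}-\psi(t)\big](\mu_{\theta_0}-\mu_{\bar\theta})(t)\,dt\\
&+\int_{\mathcal S}\mathbb P'\{\widehat gy_{\bar\theta}Z(s)\}(\beta_0-\bar\beta)(s)\,ds+\mathbb P'\big[\widehat g\{r-E(r\mid\mathcal G)\}\big]+O\big(\max_i|\widehat g_i|\,\mathbb P'\Xi\big).
\end{aligned}
$$
Since $\bar\theta\in\Theta_0$, the function $\mu_{\theta_0}-\mu_{\bar\theta}$ is uniformly bounded. Each of the first three terms is thus at most $C\mathcal C(\widehat g)^{1/2}$ in absolute value. Given $\mathcal G$, the residuals are bounded and independent, so the fourth term has mean zero and variance at most $Cn^{-1}\mathbb P'\widehat g^2\le C\mathcal C(\widehat g)$. Finally, $\max_i|\widehat g_i|\le n\mathcal C(\widehat g)$. Hence
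$$
E\big\{|\widetilde\Psi-\Psi(\theta_0)|1_{\mathcal E_x}\big\}\le C\{E\mathcal C(\widehat g)\}^{1/2}+Cxn\delta_n^2\,E\mathcal C(\widehat g).\tag{S11}
$$

*Step 3: the minimum of the criterion.* Let $\varrho(X,Z)$ be the density in Condition 4. For a bounded function $G$ of $X$, consider the weights
$$
g^*=\frac{1(U_M=\tau)\,G}{\mathrm{pr}(U_M=\tau)\,\varrho(X,Z)}.
$$
They satisfy $|g^*|\le C\|G\|_\infty$ and $\mathbb P(g^*)^2\le CE_QG^2$. Given the first half of the sample,
$$
\mathbb Pg^*=E_QG,\qquad\mathbb P(g^*X)=E_Q(GX),\qquad\mathbb P(g^*y_{\bar\theta}Z)=E_Q(Gy_{\bar\theta})E_QZ=0.
$$
Each corresponding average under $\mathbb P'$ has mean squared error at most $CE_QG^2/n$, in $\mathbb R$, $L_2[0,\tau]$ and $L_2(\mathcal S)$, respectively. As $\mathcal C(\widehat g)\le\mathcal C(g^*)$,
$$
E\mathcal C(\widehat g)\le C\Big\{(E_QG-\nu)^2+\|E_Q(GX)-\psi\|_{L_1[0,\tau]}^2+\frac{E_QG^2+\|G\|_\infty}n\Big\}.\tag{S12}
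$$

For $\widetilde\Gamma(t)$, take $G=G_{t,b}$ with $b=\rho_n$. By Lemma 2, the right side of (S12) is at most $C(b^2+b^{-2/q}/n)=2C\rho_n^2$. Since $n\delta_n^2\rho_n=1$, (S11) gives
$$
\sup_{t\in[0,\tau]}E\big\{|\widetilde\Gamma(t)-(e^{\alpha_0}-1)\Lambda_0(t)|1_{\mathcal E_x}\big\}\le C(1+x)\rho_n.\tag{S13}
$$

For $\widetilde\Gamma(\tau)$, take $G=G_{\tau+1,1}$, and for $\widetilde L$, take $G=1-x_0G_{\tau+1,1}$. Because $\psi_{\tau+1,1}=1$ on $[0,\tau]$, the first two terms in (S12) vanish in both cases. Thus $E\mathcal C(\widehat g)\le C/n$. Since $\delta_n^2\le n^{-1/2}$, (S11) shows that both estimators have error $O_p(n^{-1/2})$.

*Step 4: conclusion.* As $\Lambda_0(\tau)\ge\tau/B$, the ratio in the definition of $\widetilde\alpha$ equals $e^{\alpha_0}-1+O_p(n^{-1/2})$. Passing to the nearest admissible value at most doubles the error, so $\widetilde\alpha-\alpha_0=O_p(n^{-1/2})$. Since $|e^{\widetilde\alpha}-1|\ge c$,
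$$
|\widetilde\Lambda(t)-\Lambda_0(t)|\le C|\widetilde\Gamma(t)-(e^{\alpha_0}-1)\Lambda_0(t)|+C|\widetilde\alpha-\alpha_0|.
$$
The pointwise claim follows from (S13). The unique minimizer of (2) is continuous in $t$, so Fubini's theorem applies to (S13) and gives the integrated claim. ∎

### S.5 Proof of Theorem 4

*Step 1: the maximized loglikelihood exceeds its true value by a constant.* Fix $n$ and a pattern $x\in\{0,1\}^n$. At each time $1/j$, the event $(X_1,\dots,X_n)(1/j)=x$ has probability $2^{-n}$. It therefore occurs for infinitely many $j$ with probability at least $2^{-n}$, and hence with probability one by Blumenthal's zero–one law. Thus, almost surely, for every $n$, every pattern occurs at some time in $(0,B_0^{-1})$.

Choose such a time $t_n$ with $X_i(t_n)=\Delta_{i0}$ for all $i$ if $\alpha_0>0$, and with $X_i(t_n)=1-\Delta_{i0}$ for all $i$ if $\alpha_0<0$. Let $\theta_n$ be obtained from $\theta_0$ by adding to $\Lambda_0$ a jump of size $\kappa>0$ at $t_n$. Write $\eta_0=\eta_Z(\beta_0)$, $S_1=e^{-A_{\theta_0}(U_1)}$, $u_+=\max(1,e^{\alpha_0})$ and $u_-=\min(1,e^{\alpha_0})$. Since $t_n<U_1$, each sampled subject has
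$$
l(\theta_n)-l(\theta_0)=\Delta_0\log\frac{1-S_1\exp(-\kappa e^{\eta_0}u_+)}{1-S_1}-(1-\Delta_0)\kappa e^{\eta_0}u_-.
$$
The right side is a bounded function of one observation and does not involve $t_n$. Its expectation vanishes at $\kappa=0$, where it has derivative $(u_+-u_-)E(e^{\eta_0}S_1)>0$. Fix $\kappa$ so that this expectation is some $c_*>0$. The strong law of large numbers, the definition of $\widehat\theta$ and $\gamma_n\to0$ give
$$
\liminf_n\mathbb P_n\{l(\widehat\theta)-l(\theta_0)\}\ge c_*\quad\text{almost surely}.\tag{S14}
$$

*Step 2: no parameter near the truth achieves this.* Divide $(0,\tau]$ into $\ell$ left-open intervals $I$ of equal length. Suppose that $d(\theta,\theta_0)\le\epsilon\le1$. Then $\Lambda_0(I)\le C/\ell$ and $|\Lambda(I)-\Lambda_0(I)|\le2\epsilon$. Replace $\alpha$ by $\alpha_0$, and then replace $f_{\alpha_0,t}$ by its value at one point of each interval. By (S2),
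$$
\|a_\theta-a_{\theta_0}\|\le C\ell^{-1}\sum_I\omega_I+C\ell\epsilon.
$$
Also $|\eta_Z(\beta-\beta_0)|\le C\epsilon$, whatever the value of $\|\beta\|_{\mathcal H}$. The inequality $\log x\le x-1$, (S1) and the strong law now give, almost surely,
$$
\limsup_n\sup_{d(\theta,\theta_0)\le\epsilon}\mathbb P_n\{l(\theta)-l(\theta_0)\}\le CE\Big(\ell^{-1}\sum_I\omega_I\Big)+C\ell\epsilon.\tag{S15}
$$

Let $I(t)$ be the interval containing $t$, so that $\ell^{-1}\sum_I\omega_I=\tau^{-1}\int_0^\tau\omega_{I(t)}\,dt$. The integrand is zero for all large $\ell$ unless $W(t)=0$ or $t$ is an examination time. Almost surely, these exceptional times form a Lebesgue null set. By bounded convergence, the first term in (S15) tends to zero as $\ell\to\infty$.

Choose $\ell$, and then $\epsilon$, so that the right side of (S15) is below $c_*$. By (S14), almost surely $d(\widehat\theta,\theta_0)>\epsilon$ for all large $n$. ∎

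## References

Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 25–32. Cambridge University Press.

Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics*, 8:285–298.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Annals of Statistics*, 34:2159–2179.

Groeneboom, P., Jongbloed, G., and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Annals of Statistics*, 38:352–387.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227.

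Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Annals of Statistics*, 24:540–568.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Kim, J. S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. *Journal of the Royal Statistical Society, Series B*, 65:489–502.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Qu, S., Wang, J.-L., and Wang, X. (2016). Optimal estimation for the functional Cox model. *Annals of Statistics*, 44:1708–1738.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, Y. and Sang, P. (2026). Functional Cox model for interval-censored data. arXiv:2605.15303.

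Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Annals of Statistics*, 38:3412–3444.

Zeng, D., Mao, L., and Lin, D. Y. (2016). Maximum likelihood estimation for semiparametric transformation models with interval-censored data. *Biometrika*, 103:253–271.
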